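# ORIENTED BOUNDING BOXES IN HIGH DIMENSION: A UNIVERSAL BOX AND THE LIMIT OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how good an oriented bounding box can be computed when the dimension is part of the input. For $n$ rational points affinely spanning $\mathbb R^d$, we compute in deterministic polynomial time one enclosing box that, after a rigid motion, fits inside every other enclosing box dilated by $O(\sqrt{\log n})$. Its volume is within $(17\sqrt{\ln n})^d$ of the minimum, and corresponding bounds hold simultaneously for all intrinsic volumes. Unless P = NP, the exponent $1/2$ of $\ln n$ cannot be lowered, even for the volume alone. Such a box can also be obtained from arbitrary Clarke stationary points, with negative values, of $d$ explicit locally Lipschitz functions on an orthogonal group. A main tool is a criterion, sharp up to an absolute constant, for one box to fit inside another.

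*Key words and phrases.* Oriented bounding boxes, orthogonal group, Lipschitz functions, approximation algorithms.

*AMS Subject Classifications:* 52B55, 68Q17, 90C26, 49J52.

## 1. Introduction

The subject of this paper is a nonsmooth optimization problem on the orthogonal group $\mathcal O_d$. Let $\mathcal P=\{x_1,\dots,x_n\}\subset\mathbb R^d$, and let
$$w(u)=\max_{i,j}\langle x_i-x_j,u\rangle$$
be its width in a unit direction $u$. A matrix $O\in\mathcal O_d$ with rows $o_1,\dots,o_d$ determines an enclosing box with sides $w(o_i)$. The oriented bounding box problem asks for the minimum of
$$f(O)=\prod_{i=1}^d w(o_i).\tag{1.1}$$

Hosseini, Huang and Yousefpour [12] develop line search and BFGS algorithms for locally Lipschitz functions on Riemannian manifolds and test them on (1.1) in increasing dimensions. Their convergence theorem concerns Clarke stationarity, which does not control the size of the box. Already for $d=3$, a strict local minimum of $f$ can exceed the global minimum by any factor (Example 3.1).

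This raises two questions. How small a box can any efficient algorithm guarantee? Can that guarantee be obtained from a method that only finds stationary points? We measure approximation *per side*, so a factor $\kappa$ means a volume ratio $\kappa^d$.

**Contribution.** There are three main results. Throughout, the points affinely span $\mathbb R^d$, and in statements about running time all data are rational.

First, a single box is approximately optimal for all purposes. We compute in polynomial time an enclosing box that can be moved into every other enclosing box dilated by $O(\sqrt{\log n})$ (Theorem 2.8). It approximates the volume, the surface area and all other intrinsic volumes within $17\sqrt{\ln n}$ per side. It also approximately solves the problem of rotating $\mathcal P$ into a box of any prescribed shape. The geometric ingredient is Theorem 2.2: up to an absolute constant, one box fits inside another exactly when their squared sides satisfy a weak majorization relation.

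Second, we give $d$ locally Lipschitz functions on $\mathcal O_{2d}$ such that any choice of stationary points with negative values can be rounded to such a box (Theorem 3.2). Thus convergence theorems of the type in [12] yield a global guarantee. We do not bound the number of line search iterations. Our polynomial running time uses the ellipsoid method.

Third, the exponent is optimal. For every $\varepsilon>0$, it is NP-hard to distinguish point sets that fit in a unit cube from those whose convex hull contains a ball of diameter greater than $(\ln n)^{1/2-\varepsilon}$ (Theorem 4.3). Under a stronger complexity assumption, the upper and lower bounds differ by a factor $O(\log\log n)$.

Section 2 constructs the box. Section 3 treats line search algorithms, and Section 4 proves the lower bound.

**Previous Work.** In three dimensions, O'Rourke [19] gave an exact algorithm, and Barequet and Har-Peled [2] gave approximation schemes. Numerical methods on the orthogonal group appear in [3, 12], and structural results in arbitrary dimension appear in [6]. The construction behind Macbeath's $d!$ bound [14] gives a factor $O(d)$ per side. The principal axes of the Löwner ellipsoid of $\mathcal P-\mathcal P$ give $O(\sqrt d)$, which is the best earlier guarantee known to us. Our factor is smaller when $\log n=o(d)$, and is $O(\sqrt{\log d})$ for polynomially many points.

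The closest earlier work is that of Varadarajan, Venkatesh, Ye and Zhang [21]. They approximate each individual outer radius of a point set within $O(\sqrt{\log n})$, extending the bound for the width that follows from [17]. We use their relaxation and their idea of grouping eigenvectors with random signs. A box requires in addition that all coordinates be controlled, for all ranks at once, without losing a second logarithm. Computing the width is NP-hard [9], and approximating it is hard within every constant [4]. Hardness within a small power of $\log n$, under a quasi-polynomial assumption, is proved in [21]. These results concern a thin direction or subspace, whereas our reduction must produce a whole orthonormal basis of thin directions.

## 2. Universal bounding boxes

We assume $d\ge2$, so that $n>d\ge 2$. The Euclidean norm is $\|\cdot\|$, and a box is a rectangular box in any position. For a vector $b$ with positive entries, let $S_m(b)$ be the sum of the squares of its $m$ smallest entries, with $S_0=0$. Let $\sigma_k(b)$ be its $k$-th elementary symmetric function. This is the $k$-th intrinsic volume of a box with sides $b$. In particular, $\sigma_d$ is the volume and $2\sigma_{d-1}$ is the surface area.

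### 2.1. Boxes inside boxes

For positive vectors $c,b$, write $c\sqsubseteq b$ if some orthogonal matrix $R$ satisfies
$$\sum_j|R_{ij}|\,c_j\le b_i\qquad\text{for all }i.$$
This means that a box with sides $c$ can be moved into a box with sides $b$. The relation is transitive, is unaffected by permuting either vector, and is preserved by concatenation.

We first show that the longest side of a box can be stretched to the length of its diagonal at constant cost. The use of Haar vectors to spread out one large coordinate is familiar from Olevskii's matrices [18].

**Lemma 2.1.** *If $0<b_1\le\dots\le b_k$, then $(b_1,\dots,b_{k-1},\|b\|)\sqsubseteq36\,b$.*

*Proof.* We begin with
$$(1,\dots,1,\sqrt k)\sqsubseteq(6,\dots,6).\tag{2.1}$$
Split $\{1,\dots,k\}$ recursively into two parts whose sizes differ by at most one, until only singletons remain. For each set $S$ that is split, take a unit vector supported on $S$ that is constant on each of the two parts and has sum zero. Its entries are at most $\sqrt{2/|S|}$ in absolute value. These $k-1$ vectors, followed by the constant unit vector, are the columns of an orthogonal matrix.

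The split sets containing a given index have sizes at least $2,3,5,\dots,2^l+1,\dots$. Hence the first $k-1$ entries of each row have absolute sum at most $\sqrt2\sum_{l\ge0}2^{-l/2}<5$. The last column contributes $1$. This proves (2.1).

Next suppose that the entries of $b$ are powers of two, with distinct values $t_1<\dots<t_p$ and multiplicities $k_1,\dots,k_p$. Put $g_s=t_s\sqrt{k_s}$, so that $\|g\|=\|b\|$. Let $b'$ be obtained from $b$ by replacing one copy of each $t_s$ with $g_s$. By (2.1), $b'\sqsubseteq6b$. We claim that
$$(t_1,\dots,t_{p-1},\|g\|)\sqsubseteq3g.\tag{2.2}$$
Let $y=g/\|g\|$ and use the reflection
$$R=I-\frac{(y+\mathbf e_p)(y+\mathbf e_p)^T}{1+y_p},$$
whose last row and column are $-y$. For a row $s<p$, the weighted absolute sum is at most
$$t_s+y_s\sum_{j<p}y_jt_j+y_s\|g\|\le3g_s,$$
because $t_j\le g_j$. For row $p$ it is at most $\sum_{j<p}t_j+g_p\le t_p+g_p\le 2g_p$. This proves (2.2).

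Applying (2.2) to the entries $g_s$ of $b'$ proves the lemma with constant $18$ for powers of two. Rounding each $b_i$ up to a power of two gives the general case. □

**Theorem 2.2.** *Let $b,c\in\mathbb R^d$ be positive. If $c\sqsubseteq b$, then*
$$S_m(c)\le S_m(b),\qquad m=1,\dots,d.\tag{2.3}$$
*Conversely, (2.3) implies $c\sqsubseteq72\,b$, and also $\sigma_k(c)\le\sigma_k(b)$ for every $k$.*

*Proof.* If $c\sqsubseteq b$, then $b_i^2\ge\sum_jR_{ij}^2c_j^2$. The matrix $(R_{ij}^2)$ is doubly stochastic, so the sum of the right side over any $m$ rows is at least $S_m(c)$.

Now assume (2.3), and sort both vectors increasingly. Call $j$ *long* if $c_j>2b_j$. For long $j$, put
$$I_j=\big\{i:\ (S_{i-1}(b),S_i(b)]\subset(S_{j-1}(c),S_j(c)]\big\}.$$
These sets are disjoint. Since $S_j(c)\le S_j(b)$, the interval $(S_{j-1}(c),S_j(c)]$ is covered by the intervals of $b$ with indices $i\le j$. Each of these has length at most $b_j^2$, and at most two overlap it only partially. Therefore
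$$I_j\subset\{1,\dots,j\},\qquad\sum_{i\in I_j}b_i^2\ge c_j^2-2b_j^2>c_j^2/2.$$
Let $i(j)=\max I_j$. Define $b'$ by replacing each $b_{i(j)}$ with $(\sum_{i\in I_j}b_i^2)^{1/2}$. Lemma 2.1 gives $b'\sqsubseteq36b$, and $c_j\le2b'_{i(j)}$ for every long $j$.

It remains to place the other sides. The map $j\mapsto i(j)$ is injective and $i(j)\le j$. So every initial segment of $\{1,\dots,d\}$ contains at least as many indices of the form $i(j)$ as long indices. Match, in increasing order, the indices $j$ that are not long with the indices $i$ outside the image of this map. Each matched pair has $j\le i$, and hence $c_j\le2b_j\le2b_i=2b_i'$. Thus $c\sqsubseteq2b'\sqsubseteq72b$.

For the last assertion, choose $\theta$ so that the numbers $v_i=\min(b_i^2,\theta)$ sum to $S_d(c)$. As long as no entry is truncated, the partial sums of $v$ dominate $S_m(c)$ by (2.3). After that they are affine in $m$, while $S_m(c)$ is convex in $m$, and the two agree at $m=d$. So they dominate for all $m$. It follows that $v$ is a convex combination of permutations of $(c_i^2)_i$; see [15].

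The function $\sigma_k^{1/k}$ is concave on the positive orthant [15]. Hence $x\mapsto\sigma_k(\sqrt{x_1},\dots,\sqrt{x_d})^{1/k}$ is concave, increasing and symmetric. Comparing its values at $(c_i^2)_i$, $v$ and $(b_i^2)_i$ completes the proof. □

**Definition 2.3** (Universal box). *A box containing $\mathcal P$, with sides $c$, is $\kappa$-universal if $S_m(c)\le\kappa^2S_m(b)$ for all $m$ and for the side vector $b$ of every box containing $\mathcal P$.*

### 2.2. A relaxation

Let $A=\{x_i-x_j:i<j\}$, and define
$$\phi(X)=\max_{a\in A}a^TXa,\qquad
\rho_m=\min\{\phi(X):0\preceq X\preceq I,\ \operatorname{tr}X=m\}.$$
Since $A$ spans $\mathbb R^d$, the least eigenvalue $\lambda_A$ of $|A|^{-1}\sum_aaa^T$ is positive, and
$$\phi(X)\ge\lambda_A\operatorname{tr}X\qquad(X\succeq0).\tag{2.4}$$
Suppose that a box with sides $b$ contains $\mathcal P$. Taking for $X$ the projection onto the span of its $m$ shortest edges gives
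$$\rho_m\le S_m(b).\tag{2.5}$$

**Definition 2.4** (Admissible matrix). *A matrix $X$ is $m$-admissible if $0\preceq X\preceq I$, $\operatorname{tr}X\ge m-\frac12$ and $\phi(X)\le2\rho_m$.*

### 2.3. A rounding algorithm

The next lemma extends an arbitrary partial frame by directions of uniformly small width. Choosing the subspace and choosing its basis are governed by the same random signs, so only one logarithm is lost.

**Lemma 2.5.** *Let $W\subset\mathbb R^d$ be a subspace, let $k\ge1$, and let $0\preceq X\preceq I$ satisfy $\operatorname{tr}X\ge\dim W+k-\frac12$. Then there are orthonormal vectors $u_1,\dots,u_k\in W^\perp$ with*
$$w(u_i)^2\le\frac{32\ln n}{k}\,\phi(X),\qquad i=1,\dots,k.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $X^{1/2}W$, and form the shorted operator [1]
$$X'=X^{1/2}(I-\Pi)X^{1/2}.$$
Then $0\preceq X'\preceq X$, $X'W=0$ and $\operatorname{tr}X'\ge\operatorname{tr}X-\dim W\ge k-\frac12$. Write $X'=\sum_l\lambda_l\xi_l\xi_l^T$, where $0<\lambda_l\le1$ and the $\xi_l\in W^\perp$ are orthonormal.

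Put every eigenvalue that is at least $\frac12$ in a group of its own. Collect the others greedily, closing a group as soon as its sum reaches $\frac12$. Each group has sum in $[\frac12,1]$, and the ungrouped eigenvalues sum to less than $\frac12$. Hence there are at least $k$ groups. Let $J_1,\dots,J_k$ be $k$ of them, with sums $\mu_1,\dots,\mu_k$.

The Hartley matrix
$$Q_{ij}=k^{-1/2}\big(\cos(2\pi ij/k)+\sin(2\pi ij/k)\big),\qquad 1\le i,j\le k,$$
is orthogonal and satisfies $Q_{ij}^2\le2/k$. For any signs $\epsilon_l$, the vectors
$$u_i=\sum_{j=1}^kQ_{ij}\,\mu_j^{-1/2}\sum_{l\in J_j}\epsilon_l\sqrt{\lambda_l}\,\xi_l$$
are orthonormal and lie in $W^\perp$. For $a\in A$, the squared coefficients of the signs in $\langle a,u_i\rangle$ sum to at most
$$\frac4k\,a^TX'a\le s^2:=\frac{4\phi(X)}k.$$
Set $\theta=\sqrt{8\ln n}/s$. There are at most $n^3/2$ pairs $(a,i)$. For independent uniform signs, the inequality $\cosh t\le e^{t^2/2}$ gives
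$$\mathbb E\sum_{a,i}2\cosh(\theta\langle a,u_i\rangle)\le n^3e^{\theta^2s^2/2}=n^7.\tag{2.6}$$
Any signs for which the sum is at most $n^8$ give $|\langle a,u_i\rangle|\le s\sqrt{8\ln n}$ for all $a$ and $i$. □

**Algorithm 1** A rounding algorithm; $O=\mathit{Round}(X_1,\dots,X_d)$.

> **Input:** An $m$-admissible matrix $X_m$ for each $m=1,\dots,d$.
>
> **Step 1.** For $m=d-1,\dots,1$, replace $X_m$ by $X_{m+1}$ if $\phi(X_{m+1})<\phi(X_m)$.
>
> **Step 2.** Partition $\{1,\dots,d\}$ into the maximal intervals on which $\lceil\log_2\phi(X_m)\rceil$ is constant.
>
> **Step 3.** Process these intervals from left to right. For an interval $\{l+1,\dots,l+k\}$, apply Lemma 2.5 with $X=X_{l+k}$ and $W=\operatorname{span}\{o_1,\dots,o_l\}$. Call the resulting vectors $o_{l+1},\dots,o_{l+k}$.
>
> **Output:** The matrix $O$ with rows $o_1,\dots,o_d$.

**Theorem 2.6.** *Algorithm 1 returns $O\in\mathcal O_d$ whose sides $c_i=w(o_i)$ satisfy*
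$$S_m(c)\le256\,(\ln n)\,\rho_m,\qquad m=1,\dots,d.$$
*In particular, its box is $16\sqrt{\ln n}$-universal.*

*Proof.* Step 1 preserves admissibility and makes $\phi(X_m)$ nondecreasing in $m$. These values are positive by (2.4). The trace condition of Lemma 2.5 holds in Step 3, so $O$ is orthogonal.

Call $t=\lceil\log_2\phi(X_m)\rceil$ the level of the interval containing $m$. The squared widths produced for an interval of level $t$ sum to at most $32(\ln n)2^t$. The levels increase strictly from one interval to the next. If $m$ has level $t$, then $2^t<2\phi(X_m)\le4\rho_m$, and therefore
$$S_m(c)\le\sum_{i\le m}c_i^2\le32(\ln n)\,2^{t+1}\le256(\ln n)\rho_m.$$
Universality follows from (2.5). □

### 2.4. Approximation algorithms

On a Turing machine, we specify the orientation of a box by $d$ pairwise orthogonal nonzero rational vectors.

**Proposition 2.7.** *For rational $\mathcal P$, a $17\sqrt{\ln n}$-universal box can be computed in deterministic polynomial time.*

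*Proof.* Let $L$ be the input size. By (2.4), $\rho_m\ge2^{-\operatorname{poly}(L)}$. For $m<d$, the feasible set defining $\rho_m$ contains, within its affine hull, a ball of radius $1/d$ about $(m/d)I$. The ellipsoid method [10] therefore gives a rational $m$-admissible matrix of trace $m$ in polynomial time. For $m=d$, take $I$.

Run Algorithm 1 with $p$ bits of precision. Round the vectors produced for each interval, and let $W$ be the span of the rounded vectors found so far. Then $X'$ is rational of polynomial size, and errors do not propagate between intervals. It suffices to diagonalize an operator on $W^\perp$ that is within $2^{-p}$ of $X'$ and has eigenvalues in $[0,1]$, which takes polynomial time. The unused slack of $\frac12$ covers the loss in trace.

Choose the signs one at a time by conditional expectations in (2.6). These expectations are explicit sums of products of hyperbolic cosines, and the slack between $n^7$ and $n^8$ covers the error in evaluating them.

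The resulting vectors are orthonormal up to $\operatorname{poly}(d)2^{-p}$. Apply exact Gram–Schmidt orthogonalization without normalization. All these approximations add at most $2^{\operatorname{poly}(L)-p}$ to the bounds on the squared widths. For a suitable polynomial $p$, this is absorbed by replacing $16$ with $17$. □

**Theorem 2.8.** *Let $\mathcal P$ consist of $n$ rational points affinely spanning $\mathbb R^d$. In deterministic polynomial time one can compute a box containing $\mathcal P$, with sides $c$, such that for every box containing $\mathcal P$, with sides $b$:*

*(a) $\sigma_k(c)\le(17\sqrt{\ln n})^k\,\sigma_k(b)$ for $k=1,\dots,d$;*

*(b) $c\sqsubseteq1224\sqrt{\ln n}\;b$.*

*Moreover, given any positive rational vector $b$, one can in polynomial time either conclude correctly that no box with sides $b$ contains $\mathcal P$, or find an enclosing box with sides at most $C\sqrt{\ln n}\,b_i$. Here $C$ is an absolute constant.*

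*Proof.* Take the box of Proposition 2.7. Theorem 2.2, applied to $c$ and $17\sqrt{\ln n}\,b$, gives (a) and (b).

For the last assertion, test the rational inequalities $S_m(c)\le289\lceil\log_2n\rceil S_m(b)$. If one fails, universality shows that no box with sides $b$ contains $\mathcal P$. Otherwise, the proof of Theorem 2.2 constructs the required orthogonal matrix explicitly from Haar matrices, reflections and permutations. Its combinatorial choices involve only comparisons of squared sides, which are rational. Evaluating this matrix to polynomial precision and orthogonalizing the resulting axes changes only the constant. □

## 3. Line search algorithms on the orthogonal group

Local minimization of (1.1) itself gives no approximation guarantee.

**Example 3.1.** Let $\mathcal P\subset\mathbb R^3$ consist of the six points $\mathbf e_i-\mathbf e_j$, $i\ne j$, and the points $\pm t(1,1,1)$, where $0<t\le\frac12$. For $O$ near $I$, we have $w(o_i)=2(O_{ii}-\min_{j\ne i}O_{ij})$. Thus, for small skew-symmetric $\Omega$,
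$$\ln\frac{f(e^\Omega)}8=\tfrac12\big(|\Omega_{12}-\Omega_{13}|+|\Omega_{21}-\Omega_{23}|+|\Omega_{31}-\Omega_{32}|\big)+O(\|\Omega\|^2).$$
The first term on the right is a norm on skew-symmetric matrices. So $I$ is a strict local minimizer, with value $8$. However, an enclosing box with an edge parallel to $(1,1,1)$ can be chosen with volume at most $16\sqrt3\,t$.

We therefore change the objective. The construction combines a factorization in the spirit of Burer and Monteiro [5] with a potential of Karmarkar's type [13].

For $O\in\mathcal O_{2d}$, let $Y$ and $Z$ be the upper and lower $d\times d$ blocks of its first $d$ columns. Put $X=X(O)=Y^TY$, so that $I-X=Z^TZ$. For $1\le m\le d$, let $\tau(X)=\operatorname{tr}X-m+\frac12$ and
$$F_m(O)=\begin{cases}-\dfrac{\tau(X)\,\det X\,\det(I-X)}{\phi(X)^{6d+3}},&\tau(X)>0,\\[2mm]0,&\tau(X)\le0.\end{cases}$$
By (2.4), $F_m$ is locally Lipschitz on the compact manifold $\mathcal O_{2d}$. It is negative at
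$$O_1=\begin{pmatrix}\sqrt\eta\,I&-\sqrt{1-\eta}\,I\\ \sqrt{1-\eta}\,I&\sqrt\eta\,I\end{pmatrix},\qquad\eta=\frac{m-1/4}d.$$

**Theorem 3.2.** *If $F_m(O)<0$ and $0\in\partial F_m(O)$, where $\partial$ is the Clarke subdifferential, then $X(O)$ is $m$-admissible and $\phi(X(O))\le\frac32\rho_m$. Consequently, Algorithm 1 turns any such stationary points of $F_1,\dots,F_d$ into a $16\sqrt{\ln n}$-universal box.*

*Proof.* Since $F_m(O)<0$, we have $0\prec X\prec I$ and $\tau(X)>0$. Let $X^*$ attain $\rho_m$, and put $X_t=X+t(X^*-X)$. For small $|t|$, the blocks
$$Y_t=YX^{-1/2}X_t^{1/2},\qquad Z_t=Z(I-X)^{-1/2}(I-X_t)^{1/2}$$
together form $d$ orthonormal columns. Orthonormalizing the last $d$ columns of $O$ against them gives a smooth curve $O(t)$ with $O(0)=O$ and $X(O(t))=X_t$.

Near $O$, the function $F_m$ is a maximum of finitely many smooth functions, so it is Clarke regular. Stationarity therefore implies that the right derivative of $\ln(-F_m(O(t)))$ at $0$ is at most zero.

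At $t=0$, the derivative of $\ln\det X_t$ is $\operatorname{tr}(X^{-1}X^*)-d\ge-d$. Similarly, the derivatives of $\ln\det(I-X_t)$ and $\ln\tau(X_t)$ are at least $-d$ and $-1$. By convexity, the right derivative of $\phi(X_t)$ is at most $\rho_m-\phi(X)$. Hence
$$0\ge-(2d+1)+(6d+3)\Big(1-\frac{\rho_m}{\phi(X)}\Big),$$
which gives $\phi(X)\le\frac32\rho_m$. The last assertion follows from Theorem 2.6. □

**Corollary 3.3.** *Suppose that a sequence $\{O_k\}\subset\mathcal O_{2d}$ satisfies $F_m(O_k)\le F_m(O_1)<0$ and that all its accumulation points are stationary for $F_m$. Then $X(O_k)$ is $m$-admissible for all sufficiently large $k$.*

*Proof.* Otherwise $\phi(X(O_k))>2\rho_m$ along a subsequence. By compactness, this subsequence has an accumulation point, which contradicts Theorem 3.2. □

For nonterminating runs of the descent method [12, Algorithm 7], stationarity of accumulation points is the conclusion of [12, Theorem 2.19]. That theorem assumes scaling matrices with spectra in a fixed compact subinterval of $(0,\infty)$. Its geometric hypotheses hold on $\mathcal O_{2d}$ with the exponential map and parallel transport.

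## 4. Hardness of approximation

### 4.1. Projection games

A projection game $G$ consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$. A labeling assigns $\alpha_u\in\Sigma$ to each $u\in U$ and $\beta_v\in\Gamma$ to each $v\in V$. It satisfies $e=(u,v)$ if $\pi_e(\alpha_u)=\beta_v$. The largest fraction of satisfied edges is $\operatorname{val}(G)$. The game is *regular* if all left degrees equal some $\Delta$ and all right degrees are equal. We write $E_u$ for the set of edges at $u$, and $v(e)$ for the right endpoint of $e$.

We use two known theorems.

* **Moshkovitz and Raz [16].** For $0<\delta=\delta(N)\le\frac12$, a 3SAT instance of size $N$ reduces to a projection game with $\operatorname{poly}(N/\delta)$ edges and $\log|\Sigma|,\log|\Gamma|\le\operatorname{poly}(1/\delta)$. The value is $1$ for satisfiable instances and at most $\delta$ otherwise. The running time is polynomial in $N/\delta$ and the alphabet sizes.
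* **Dinur and Steurer [7, Corollary 1.3].** If $\operatorname{val}(G)\le\delta$, then the $r$-fold product game satisfies $\operatorname{val}(G^{\otimes r})\le(4\delta)^{r/4}$.

The following normalization uses standard degree reduction; compare [16].

**Lemma 4.1.** *There is a constant $c_0$ with the following property. For $(\log_2N)^{-1/c_0}\le\delta\le1/16$, 3SAT reduces in polynomial time to a regular game with value $1$ in the satisfiable case, value at most $\delta$ otherwise, and*
$$\Delta,\ \log_2|\Sigma|,\ \log_2|\Gamma|\le\delta^{-c_0}.$$
*The reduction also produces a Hadamard matrix of order $|V|$.*

*Proof.* Start with the game of [16] with soundness $\delta'=\delta/4$. On the set of edges at each right vertex, place a $D$-regular expander with normalized second singular value at most $\delta'$, where $D=\operatorname{poly}(1/\delta)$; see [11]. The old edges become the new right vertices. For each neighbor $e'$ of $e$ in the expander, join the left endpoint of $e$ to $e'$, with projection $\pi_e$. All right degrees now equal $D$.

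Fix a labeling and an old right vertex. Let $p_\beta$ be the fraction of its edges onto which the left labels project $\beta$, and let $p'_\beta$ be the fraction labeled $\beta$. By the expander mixing lemma, the satisfied fraction of the corresponding new edges is at most
$$\sum_\beta\Big(p_\beta p'_\beta+\delta'\sqrt{p_\beta p'_\beta}\Big)\le\max_\beta p_\beta+\delta'.$$
Thus the soundness is at most $2\delta'$.

Next, place an expander of fixed degree on the set of edges at each left vertex $u$. Replace $u$ with one vertex for each walk visiting $\Delta$ of these edges, and give that vertex copies of the edges visited. Every edge is copied equally often, so the new game is regular.

Fix a right labeling and a left label. By the expander Chernoff bound [8], the satisfied fraction on a random walk exceeds that at $u$ by $\delta'$ with probability $O(e^{-c\delta'^2\Delta})$. For a suitable $\Delta=O(\delta^{-2}\log(|\Sigma|/\delta))$, the union bound over $\Sigma$ is at most $\delta'$. The soundness is then at most $4\delta'=\delta$. Both steps preserve value $1$, and the size grows by a factor $D2^{O(\Delta)}\le\operatorname{poly}(N)$.

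Finally, Linnik's theorem gives a prime $p\equiv-1\pmod{4|V|}$ with $p\le\operatorname{poly}(|V|)$. Take $(p+1)/|V|$ disjoint copies of the game, together with Paley's Hadamard matrix of order $p+1$. □

### 4.2. From games to point sets

We encode each right label by an entire orthogonal basis. Different labels receive mutually unbiased bases, built from quadratic phases as in [22]. One satisfying labeling then produces all $d$ axes of a cube. The points are averages of signed coordinate vectors, and are analyzed by Maurey's sampling argument [20].

**Proposition 4.2.** *Let $G$ be a regular game, let $H$ be a Hadamard matrix with columns indexed by $V$, and let $\gamma,K\ge2$ be integers. Suppose that $\Delta,|\Sigma|,|\Gamma|\le K$. Suppose also that, for each $u$, the rows of $H$ give at most $K$ distinct vectors $(H_{j,v(e)})_{e\in E_u}$.*

*Then one can construct a set $\mathcal P=-\mathcal P\subset\mathbb Q^d$ that spans $\mathbb R^d$ and has at most $|E|\exp(O(\gamma^2\ln^2K))$ points, in time polynomial in this bound, such that $d/|V|$ is a square and:*

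*(a) if $\operatorname{val}(G)=1$, then $\mathcal P$ lies in a cube of side $2/\sqrt d$;*

*(b) if $\operatorname{val}(G)\le1/(128\gamma^4)$, then $\operatorname{conv}\mathcal P$ contains a ball of diameter $2\gamma/\sqrt d$.*

*Proof.* Let $q$ be the least power of two with $q\ge\max(2,|\Gamma|)$. Identify $\Gamma$ with a subset of $\mathbb F_q$, and let $T=\mathbb F_q^2$. For $\beta\in\Gamma$ and $\omega,t\in T$, define
$$\psi_{\beta,\omega}(t)=(-1)^{\operatorname{Tr}(\beta t_1t_2+\omega_1t_1+\omega_2t_2)},$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We use the inner product $\langle g,h\rangle_T=\mathbb E_tg(t)h(t)$. For fixed $\beta$, these functions form an orthonormal basis. For $\beta\ne\beta'$, averaging over $t_1$ leaves exactly one value of $t_2$, so
$$|\langle\psi_{\beta,\omega},\psi_{\beta',\omega'}\rangle_T|=1/q.\tag{4.1}$$

Index the coordinates of $\mathbb R^d$ by $V\times T$. A *position* at $u$ is a pair $p=(e,t)\in E_u\times T$, and its coordinate is $\bar p=(v(e),t)$. A *pattern* at $u$ is a function on positions of the form
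$$\chi(e,t)=H_{j,v(e)}\,\psi_{\pi_e(\alpha),\omega}(t),$$
where $j$ is a row index, $\alpha\in\Sigma$ and $\omega\in T$. Each $u$ has at most $4K^3$ positions and at most $4K^4$ patterns.

Set $\ell=\lceil32\gamma^2\ln(32K^4)\rceil$. The set $\mathcal P$ consists of all signed coordinate vectors and all points
$$x=\frac{2\gamma}\ell\sum_{i=1}^\ell\epsilon_i\,\mathbf e_{\bar p_i},\tag{4.2}$$
where $p_1,\dots,p_\ell$ are positions at a common vertex $u$, $\epsilon_i=\pm1$, and
$$\Big|\frac1\ell\sum_{i=1}^\ell\epsilon_i\chi(p_i)\Big|\le\frac1{2\gamma}\quad\text{for every pattern }\chi\text{ at }u.\tag{4.3}$$
There are at most $2d+|U|(8K^3)^\ell$ points, and they can be listed by enumeration.

To prove (a), take a satisfying labeling and define
$$z^{j,\omega}(v,t)=H_{jv}\,\psi_{\beta_v,\omega}(t).$$
These are $d$ vectors with entries $\pm1$. Those with different $\omega$ are orthogonal within each block $\{v\}\times T$. Those with equal $\omega$ and different $j$ are orthogonal because $H$ is a Hadamard matrix. On the positions at any $u$, each $z^{j,\omega}$ is a pattern. Hence $|\langle x,z^{j,\omega}\rangle|\le1$ for all $x\in\mathcal P$. Dividing these vectors by $\sqrt d$ gives the axes of the cube.

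To prove (b), fix $z\in\mathbb R^d$ with $\|z\|^2=d$. It suffices to find $x\in\mathcal P$ with $\langle x,z\rangle\ge\gamma$. A signed coordinate vector works if $\|z\|_\infty\ge\gamma$, so assume $\|z\|_\infty<\gamma$. With $p$ uniform among the positions at $u$, put
$$s_u=\mathbb E_p\,z(\bar p)^2,\qquad\kappa_u=\max_\chi|\mathbb E_p\,z(\bar p)\chi(p)|.$$
Regularity gives $\mathbb E_us_u=1$.

We first bound the average of $\kappa_u$. Write $z_v=z(v,\cdot)$ and $m_v(\beta)=\max_\omega|\langle z_v,\psi_{\beta,\omega}\rangle_T|$. Choose one maximizing function for each $\beta$. By (4.1), their Gram matrix has norm at most $2$, so $\sum_\beta m_v(\beta)^2\le2\|z_v\|_T^2$. There is therefore a probability distribution $\nu_v$ on $\Gamma$ with
$$m_v(\beta)^2\le2\|z_v\|_T^2\,\nu_v(\beta).$$
Let $\alpha_u$ be the label in a pattern attaining $\kappa_u$. Label each $u$ by $\alpha_u$, and label each $v$ at random according to $\nu_v$. The expected satisfied fraction is at most $\operatorname{val}(G)$. For a uniform edge $e=(u,v)$, the Cauchy–Schwarz inequality gives
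$$\mathbb E_u\kappa_u\le\mathbb E_e\,m_v(\pi_e(\alpha_u))\le\Big(2\,\mathbb E_e\,\nu_v(\pi_e(\alpha_u))\Big)^{1/2}\le\sqrt{2\operatorname{val}(G)}\le\frac1{8\gamma^2}.$$

Consequently some $u$ satisfies $s_u-4\gamma^2\kappa_u\ge\frac12$. Fix this $u$, and let $\mu=\mathbb E_p|z(\bar p)|$. Since $s_u\le\gamma\mu$ and $\mu\le\sqrt{s_u}$,
$$\frac{\kappa_u}\mu\le\frac1{4\gamma},\qquad\frac{s_u}\mu\ge\frac1{\sqrt2}.\tag{4.4}$$
Sample $p_1,\dots,p_\ell$ independently, with probabilities proportional to $|z(\bar p)|$, and set $\epsilon_i=\operatorname{sign}z(\bar p_i)$.

For every pattern, (4.4) gives $|\mathbb E\,\epsilon_i\chi(p_i)|\le1/(4\gamma)$. By Hoeffding's inequality and a union bound, (4.3) fails with probability at most
$$8K^4e^{-\ell/(32\gamma^2)}\le\tfrac14.$$
The variables $|z(\bar p_i)|$ lie in $[0,\gamma]$ and have mean $s_u/\mu>0.7$. Their average is below $\frac12$ with probability at most $e^{-0.08\ell/\gamma^2}<\frac14$. Some sample avoids both events. Its point (4.2) belongs to $\mathcal P$ and satisfies $\langle x,z\rangle\ge\gamma$. □

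### 4.3. The limit of approximation

**Theorem 4.3.** *Consider the problem of distinguishing, for $n$ rational points affinely spanning $\mathbb R^d$, between the following cases:*

* *the points lie in a cube of side $1$;*
* *their convex hull contains a ball of diameter greater than $g(n)$.*

*(a) For each fixed $\varepsilon\in(0,\frac12)$, this problem is NP-hard with $g(n)=(\ln n)^{1/2-\varepsilon}$.*

*(b) For some $c>0$, it has no polynomial-time algorithm with $g(n)=\max\{1,\,c\sqrt{\ln n}/\ln\ln n\}$, unless $\mathrm{NP}\subset\mathrm{DTIME}(N^{O(\log\log N)})$.*

*In particular, unless P = NP, no polynomial-time algorithm always returns an enclosing box whose volume is within $(\ln n)^{(1/2-\varepsilon)d}$ of the minimum.*

*Proof.* Take $G$ and $H$ from Lemma 4.1, and let $r$ be even. We apply Proposition 4.2 to $G^{\otimes r}$ and $H^{\otimes r}$. The restriction of a row of $H^{\otimes r}$ to the edges at $(u_1,\dots,u_r)$ is determined by $r$ sign vectors of length $\Delta$. Thus the hypotheses hold with $K=2^{r\lceil\delta^{-c_0}\rceil}$.

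Since $r$ is even, $d$ is a square, and we may scale the points by the rational number $\sqrt d/2$. Suppose that
$$(4\delta)^{r/4}\le\frac1{128\gamma^4}.\tag{4.5}$$
Then satisfiable instances give points in a unit cube, and unsatisfiable instances give a convex hull containing a ball of diameter $\gamma$. With $\lambda=\log_2N$, the logarithms of $n$ and of the running time are
$$O\big(r\lambda+\gamma^2r^2\delta^{-2c_0}\big).\tag{4.6}$$

For (a), take $\delta=1/\lceil\lambda^{\varepsilon/(2c_0)}\rceil$, $\gamma=\lceil\lambda^{(1-\varepsilon)/2}\rceil$ and an even constant $r\ge24c_0/\varepsilon$. The left side of (4.5) is $O(\lambda^{-3})$ and $\gamma^4=O(\lambda^2)$, so (4.5) holds for large $N$. The quantity (4.6) is $O(\lambda)$. The reduction is therefore polynomial, and $\gamma>g(n)$ for large $N$.

For (b), take $\delta=1/16$ and $\gamma=\lceil\sqrt{\lambda/\ln\lambda}\rceil$. Then (4.5) holds with $r=O(\log\lambda)$, and (4.6) is $O(\lambda\log\lambda)$. It follows that $\sqrt{\ln n}/\ln\ln n=O(\gamma)$, so $\gamma>g(n)$ for small enough $c$.

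Finally, in the satisfiable case, a box whose volume is within $g(n)^d$ of the minimum has a side at most $g(n)<\gamma$. In the unsatisfiable case, every side of every enclosing box is at least $\gamma$. Such an approximation algorithm would therefore decide 3SAT. □

**Remark 4.4.** The last argument applies to each $\sigma_k$, since $\sigma_k(b)\le\binom dkg^k$ forces $\min_ib_i\le g$. Thus, unless P = NP, the exponent in Theorem 2.8(a) is optimal for every intrinsic volume separately. Whether the factor $\ln\ln n$ in Theorem 4.3(b) can be removed is not settled here.
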